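# Causal Effect Identification in Heterogeneous Environments from Paths in a Layered Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the effect of a treatment on an outcome is identifiable from several environments in an acyclic linear structural causal model with latent variables. The coefficients and the non-Gaussian noises are generic, and the only restriction on the latent structure is that each latent variable has at least two children. Relative to a baseline, each environment may change (i) any coefficients and whole mechanisms, (ii) any noises, or (iii) any coefficients and noises of observed variables. When the graph and the changing parameters are known, we determine the identified set exactly, using vertex-disjoint paths in a graph with one layer per environment. For changes of kinds (i) and (ii), we also characterize when two specifications of the graph and the changes are indistinguishable. Finally, suppose that the same parameters vary in all environments and that there are $\ell\ge1$ latent variables. Then $\ell+2$ environments identify the effect whenever any number does, and for every $\ell$ there is a model with four observed variables in which $\ell+1$ do not. This settles the question of Kivva et al. (2025) on whether pairwise comparisons of environments suffice.

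## 1 Introduction

Non-Gaussian noise reduces the ambiguity in a confounded linear causal effect to finitely many candidates [Hoyer et al., 2008, Salehkaleybar et al., 2020]. Data from several environments can eliminate some of them. Kivva et al. [2025] showed this for a treatment $T$, an outcome $Y$, one latent confounder and two environments. Notably, a change in the strength of the confounding identifies the effect, although most invariance-based methods must exclude such changes. They left open whether more environments can identify an effect that no pair identifies.

Their results raise a general question: given a causal graph and the parameters that change, what do the environments jointly reveal about the effect? The difficulty is that the environments share some coefficients and not others. Graphical criteria for one environment rely on every edge having its own free coefficient, so they do not apply to the joint model.

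We answer this question for acyclic linear models with generic coefficients and generic non-Gaussian noises, in which each latent variable has at least two children. Latent variables may have latent or observed parents. The permitted changes are specified in Assumption 2. Under these conditions, our contributions are the following.

- We determine the exact identified set of a total effect for any number of environments (Theorem 1). The main tool is a path formula for the ranks of stacked mixing matrices that share coefficients (Theorem 2).
- Under part (a) of Assumption 2, we characterize which specifications of the graph and the changes are indistinguishable (Theorem 3).
- When the same parameters vary throughout, we show that the worst-case number of environments needed with $\ell\ge1$ latent variables is exactly $\ell+2$. If no latent variable has a parent, two environments are as good as any larger number (Theorem 4).

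## 2 Preliminaries

### 2.1 Notation

Let $G$ be a directed acyclic graph on $V=O\sqcup L$, where $O$ is observed and $L$ is latent. Put $p=|V|$, $\ell=|L|$ and $q=2p$. In environment $e\in\{0,\dots,m\}$, the variables satisfy
$$\xi^e=B^e\xi^e+\epsilon^e .$$
The entry $b^e_{vj}$ of $B^e$ is zero unless $j\to v$ is an edge. The entries of $\epsilon^e$ are independent and have finite moments of order $q+1$.

We observe the distribution of $\xi^e_O=A^e\epsilon^e$, where the *mixing matrix* $A^e$ consists of the rows $O$ of $(I-B^e)^{-1}$. Its columns are denoted by $a^e_v$. For distinct $T,Y\in O$, the target is the total effect $\beta=a^0_T(Y)$ in environment $0$. It is common to all environments if no coefficient on a directed path from $T$ to $Y$ changes. Whenever the denominator is nonzero, write
$$\beta_v=a^0_v(Y)/a^0_v(T).$$

### 2.2 Identifiability from multiple environments

For $e\ge1$, the *change set* $F_e$ lists the coefficients and noise distributions that may differ from environment $0$. All other parameters agree with environment $0$. We call $\mathcal D=(G,O,F_1,\dots,F_m)$ a *diagram*. A *model* of $\mathcal D$ is a choice of parameters obeying these restrictions. If all $F_e$ are equal, environment $0$ plays no special role.

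**Assumption 1.** Every latent variable has at least two children.

This is the usual irreducibility condition [Salehkaleybar et al., 2020, Dai et al., 2026].

An edge is *downstream* of $v$ if its tail is $v$ or a descendant of $v$. In environment $e\ge1$, a vertex $v$ has

- *type 0* if its noise is not in $F_e$;
- *type 1* if its noise is in $F_e$ and no coefficient downstream of $v$ is in $F_e$;
- *type 2* otherwise.

Let $D_e$ be the set of vertices of type 2.

**Assumption 2.** Each environment $e\ge1$ satisfies at least one of the following.

(a) The coefficients of all edges into vertices of $D_e$ belong to $F_e$.

(b) All vertices of $D_e$ are observed.

Condition (a) allows any set of coefficients to change along with any set of whole mechanisms, a mechanism being a noise together with all incoming coefficients. It also allows any set of noises to change when the coefficients stay fixed. Condition (b) allows arbitrary changes of coefficients and of observed variables' noises. All diagrams below satisfy Assumptions 1 and 2.

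Write $\kappa_s$ for the cumulant of order $s$. Call the scale-free quantity $\kappa_q^{q+1}/\kappa_{q+1}^q$ the *shape* of a noise.

**Assumption 3.** The noises $\epsilon^0_v$, and the noises $\epsilon^e_v$ listed in the change sets, have nonzero $\kappa_q$ and $\kappa_{q+1}$ and pairwise distinct shapes.

A model is *generic* if it satisfies Assumption 3 and its free coefficients avoid a proper algebraic subset, which depends only on $\mathcal D$.

**Definition 1.** The *identified set* of a model is the set of effects in all models of $\mathcal D$, generic or not, that have the same observed distribution in every environment. The effect is *identifiable* if this set is $\{\beta\}$ for generic models.

## 3 Main result

The *layered graph* $\widehat G$ has vertex set $\Omega=V\times\{0,\dots,m\}$ and three kinds of edges:

1. $(j,e)\to(v,e)$ for every edge $j\to v$ of $G$ and every $e\ge0$;
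2. $(j,0)\to(v,e)$ if the coefficient of $j\to v$ is in $F_e$;
3. a *vertical edge* $(v,0)\to(v,e)$ if $v\in D_e$ and environment $e$ satisfies (a).

A vertex $(v,e)$ is observed or latent as $v$ is. For $X\subseteq\Omega$, let $r(X)$ be the largest number of vertex-disjoint directed paths from $X$ to observed vertices, allowing paths of length zero. Define
$$\operatorname{cl}X=\{z\in\Omega: r(X\cup\{z\})=r(X)\},\qquad X^e=\{v:(v,e)\in X\}.$$
Let $N_z$ consist of $z$ and its children in $\widehat G$, and put
$$C_j=\operatorname{cl}N_{(j,0)}\qquad(j\in V).$$
A permutation $\pi$ of $V$ acts on $\Omega$ by $(v,e)\mapsto(\pi v,e)$.

**Definition 2.** Let $\mathcal D$ and $\mathcal D'$ have the same $V$, $O$ and $m$. An *isomorphism* from $\mathcal D'$ to $\mathcal D$ is a permutation $\pi$ of $V$ such that

- $\pi$ preserves the types in every environment;
- $\pi(C'_j)=C_j$ for every $j\in O$;
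- the multisets $\{\pi(C'_l)\}_{l\in L}$ and $\{C_l\}_{l\in L}$ are equal.

When $\mathcal D'=\mathcal D$, we call $\pi$ a *symmetry*. A symmetry may exchange observed and latent vertices.

**Theorem 1.** *Let $\mathcal D$ satisfy Assumptions 1 and 2. For a generic model, the identified set is*
$$\{\beta_{\pi(T)}:\pi\text{ is a symmetry of }\mathcal D\}.$$
*Matching only the cumulants of orders $q$ and $q+1$ gives the same set. The effect is identifiable if and only if no symmetry maps $T$ to a vertex with a directed path to $Y$ that avoids $T$.*

Theorems 1–3 are proved in Appendix A. Theorem 1 gives the following test.

> **Algorithm 1.** Input: $\mathcal D$, $T$, $Y$.
> 1. Construct $\widehat G$ and compute each $C_j$ by maximum flow.
> 2. For each $v$ with a directed path to $Y$ avoiding $T$, test whether a symmetry maps $T$ to $v$.
> 3. Return "identifiable" exactly when all these tests fail.

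For line 2, form the incidence graph between vertices $v$ and sets $C_j$, with edge labels $\{e:(v,e)\in C_j\}$. Color vertices by their types, give each observed $C_j$ its own color, and give the latent ones a common color. Each test is then a colored graph isomorphism query, so the algorithm runs in quasipolynomial time [Babai, 2016].

### 3.1 Ranks across environments

Stack the columns of the mixing matrices as
$$\hat a_{(v,0)}=(a^0_v,\dots,a^m_v),\qquad \hat a_{(v,e)}=(0,\dots,0,a^e_v,0,\dots,0)\quad(e\ge1).$$

**Theorem 2.** *Let $\mathcal D$ satisfy Assumptions 1 and 2. Take generic coefficients, and multiply $a^e_v$ by a generic scalar whenever $(v,0)\to(v,e)$ is a vertical edge. Then the vectors $\hat a_z$, $z\in X$, have rank $r(X)$ for every $X\subseteq\Omega$.*

Thus the ranks behave as if all edges of $\widehat G$ had unrelated weights, even though the layers share coefficients. A changed edge gives its tail a new route to the observed vertices, and so acts like a measurement of that tail.

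**Corollary 1.** *Let $G$ satisfy Assumption 1. Suppose that $m=\ell$ and that, for each latent variable, one environment changes a single coefficient out of that variable and nothing else. Then every total effect between observed variables is identifiable.*

*Proof.* Each latent vertex of layer $0$ can reach an observed vertex through its own layer. Let $v$ be neither $j$ nor a child of $j$. Then all vertices of $N_{(j,0)}\cup\{(v,0)\}$, except $(j,0)$ when it is latent, can be linked disjointly to observed vertices. A latent $(j,0)$ adds no rank to its children. Hence $C_j^0=\{j\}\cup\operatorname{ch}(j)$.

A symmetry satisfies $\pi(C_j)=C_{\sigma j}$ for a permutation $\sigma$ fixing $O$ pointwise. So $\pi\sigma^{-1}$ sends every vertex to itself or to a child. By acyclicity, $\pi=\sigma$, and $\pi$ fixes $T$. ∎

We will use the duality theorem of Ingleton and Piff [1973]. Combined with the defect form of Hall's theorem, it states that
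$$r(X)=|X|-\delta(X),\qquad \delta(X)=\max_J\big(|J|-|N_J\setminus X|\big).\tag{1}$$
Here $J$ ranges over sets of latent vertices of $\widehat G$, and $N_J=\bigcup_{z\in J}N_z$. Consequently,
$$\operatorname{cl}X=X\cup\bigcup\{N_J: J\text{ attains the maximum in (1)}\}.\tag{2}$$

### 3.2 The case of a single confounder

Consider the graph of Kivva et al. [2025], with edges $U\to T$, $T\to Y$ and $U\to Y$ carrying coefficients $\alpha$, $\beta$ and $\gamma$. Every $F_1\subseteq\{\alpha,\gamma,\epsilon_u,\epsilon_t,\epsilon_y\}$ satisfies (a), and $C_Y=\{(Y,0)\}$.

If $\alpha$ or $\gamma$ changes, then $C_T=\{T,Y\}\times\{0\}$, so every symmetry fixes $T$. Otherwise $C_T=C_U=V\times\{0\}$, and exchanging $T$ and $U$ is a symmetry exactly when their types agree. So the effect is identifiable if and only if $F_1$ contains $\alpha$, or $\gamma$, or exactly one of $\epsilon_t$ and $\epsilon_u$. This recovers their conclusions for known changes, in the case of generic parameters.

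### 3.3 Unknown graph and unknown changes

Two diagrams are *indistinguishable* if every generic model of either one has the same observed distributions as some model of the other.

**Theorem 3.** *Let two diagrams with the same $V$, $O$ and $m$ satisfy Assumption 1, and condition (a) in every environment. They are indistinguishable if and only if they are isomorphic.*

In Section 3.2, for example, the change sets $\{\epsilon_t\}$ and $\{\epsilon_u\}$ give isomorphic diagrams. This is the ambiguity about the source of the change found by Kivva et al. [2025].

### 3.4 Non-identifiability from too few environments

**Theorem 4.** *Let $F_1=\dots=F_m=F$, let Assumptions 1 and 2 hold, and let $n=m+1$ be the number of environments.*

1. *The symmetries, and hence the generic identified set, are the same for all $n\ge\ell+2$.*
2. *If no latent variable has a parent, they are the same for all $n\ge2$.*
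3. *For every $\ell\ge1$, there is a graph with four observed and $\ell$ latent variables, and a set $F$ of coefficients leaving $\beta$ invariant, for which $\beta$ is identifiable if and only if $n\ge\ell+2$.*

*Proof.* Put $S_j=N_{(j,0)}^0$ and $R_j=N_{(j,0)}^1$. A set in the subscript denotes a union. Fix $j$. For $X=N_{(j,0)}$, the objective in (1) is $f(J^0)+\sum_{e=1}^m g(J^0,J^e)$, where
$$f(I)=|I|-|S_I\setminus S_j|,\qquad g(I,K)=|K|-|(R_I\cup S_K)\setminus R_j|.$$
Define the nonnegative integer
$$c(I)=\max_Kg(\emptyset,K)-\max_Kg(I,K).$$
Then $J$ is optimal exactly when $J^0$ maximizes $f-mc$ and each $J^e$ maximizes $g(J^0,\cdot)$. By (2), the layers $e\ge1$ of $C_j$ are identical. Moreover, the pair $(C_j^0,C_j^1)$ depends on $m$ only through the maximizers of $f-mc$.

*Part 1.* We have $f(\emptyset)=c(\emptyset)=0$ and $f\le\ell$. For $m\ge\ell+1$, the maximizers are therefore those of $f$ subject to $c=0$. They do not depend on $m$.

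*Part 2.* No latent vertex other than $j$ lies in $S_j$. Hence $I=\{j\}\cap L$ maximizes $f$, and it has $c(I)=0$. The same description of the maximizers thus holds for every $m\ge1$.

*Part 3.* Let $O=\{Z,T,W,Y\}$ and $L=\{U\}\cup H$, where $|H|=\ell-1$. The edges are:

- from $Z$ to every other vertex;
- $U\to T$;
- from each of $U$, $T$ and the vertices of $H$ to both $W$ and $Y$.

Let $F$ consist of the coefficients of $Z\to U$, of $Z\to Y$, and of all edges into $W$ except $Z\to W$. The effect $\beta=b_{YT}$ is invariant.

By Theorem 2, closures can be read from spans. For $j\in\{T,U\}$, the vectors indexed by $N_{(j,0)}$ span all tuples with zero $Z$-entry and with $T$- and $Y$-entries constant across environments. For $j\in H$, the $T$-entry is also zero. This gives:

| $j$ | $C_j^0$ | $C_j^1$ |
|---|---|---|
| $W$ or $Y$ | $\{j\}$ | $\emptyset$ |
| $T$ or $U$ | $V\setminus\{Z\}$ | $\{W\}$ |
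| in $H$ | $H\cup\{W,Y\}$ | $\{W\}$ |

Every symmetry therefore fixes $W$, $Y$ and $Z$, and preserves $H$ and $\{T,U\}$.

For $j=Z$, we have $S_Z=V$, $R_Z=\{U,Y\}$ and $f(I)=|I|$. Also $g(I,K)=-1$ unless $I=K=\emptyset$. So $f(I)-mc(I)=|I|-m$ for nonempty $I$.

If $1\le m\le\ell$, the set of all latent vertices of $\widehat G$ is optimal, and $C_Z^1=V\setminus\{Z\}$. Exchanging $T$ and $U$ is then a symmetry, and the identified set is $\{\beta,\ \beta+b_{YU}/b_{TU}\}$. In particular, a single environment does not suffice either.

If $m\ge\ell+1$, only $J=\emptyset$ is optimal, and $C_Z^1=\{U,Y\}$. Every symmetry then fixes $U$, and hence $T$. ∎

For $\ell=1$, the obstruction can be seen directly. If $T$ and $U$ exchange roles, the coefficient of $Z\to W$ must become $b_{WZ}+(b^e_{UZ}-t)\,b^e_{WU}$ for some constant $t$. One can choose $t$ to make this invariant across two environments, but generically not across three.

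## 4 Related Work

The closest work is Kivva et al. [2025]. Their estimators use explicit moment formulas, and some of their cases allow Gaussian noise, which Assumption 3 excludes. Schur et al. [2026] also identify effects from changes in confounding, under conditions on contrasts of regression functions. Invariant prediction [Peters et al., 2016] and the causal Dantzig [Rothenhäusler et al., 2019] exploit other forms of invariance. None of these works gives a necessary and sufficient criterion over latent graphs.

For one environment, Tramontano et al. [2024] characterize identifiable effects when latent variables have no parents. Boushehrian et al. [2026] give sufficient conditions with cycles and latent variables. Adams et al. [2021] study identification of the whole model under non-Gaussianity or changing noise variances, with fixed coefficients. Dai et al. [2026] characterize distributional equivalence in one environment, for arbitrary latent structure and cycles, through path ranks and their dual edge ranks. Theorem 3 extends the acyclic case of their result to several environments. We claim no novelty for $m=0$.

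Jaber et al. [2020] study nonparametric equivalence under soft interventions. Jin and Syrgkanis [2023] and Leyes Carreno et al. [2024] use environments to recover latent linear models from observed mixtures. The latter also use cumulant decompositions.

Several of our tools are classical. Theorem 2 for $m=0$ is due to Lindström [1973]. Lemma 2 below is the counting argument behind the uniqueness of maximal presentations of transversal matroids [Bondy, 1972, Mason, 1972]. The first step of Lemma 5 is a moment version of the identifiability of overcomplete independent component analysis [Eriksson and Koivunen, 2004]. The layered graph resembles the twin networks of Balke and Pearl [1994], although its layers are joined by changed parameters and do not share noise realizations.

## 5 Conclusion

Under Assumptions 1–3 and for generic coefficients, the symmetries defined by a layered graph determine exactly what heterogeneous environments reveal about a linear causal effect. Comparing environments in pairs can fail even with one latent confounder. When the same parameters vary throughout, $\ell+2$ environments are sufficient whenever any number is, and are sometimes necessary.

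Our criterion does not cover change sets violating Assumption 2. It also excludes Gaussian or symmetric noises, and noise changes that are pure rescalings. All results concern population distributions, and finite-sample estimation remains open.

## References

- J. Adams, N. R. Hansen, K. Zhang. Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. NeurIPS, 2021.
- L. Babai. Graph isomorphism in quasipolynomial time. STOC, 2016.
- A. Balke, J. Pearl. Probabilistic evaluation of counterfactual queries. AAAI, 1994.
- J. A. Bondy. Presentations of transversal matroids. *J. London Math. Soc.*, 1972.
- A. Boushehrian, S. Salehkaleybar, N. Kiyavash. Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.
- H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. ICLR, 2026.
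- J. Eriksson, V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.*, 2004.
- P. O. Hoyer, S. Shimizu, A. J. Kerminen, M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.*, 2008.
- A. W. Ingleton, M. J. Piff. Gammoids and transversal matroids. *J. Combin. Theory B*, 1973.
- A. Jaber, M. Kocaoglu, K. Shanmugam, E. Bareinboim. Causal discovery from soft interventions with unknown targets: characterization and learning. NeurIPS, 2020.
- J. Jin, V. Syrgkanis. Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267, 2023.
- Y. Kivva, S. Akbari, S. Salehkaleybar, N. Kiyavash. Causal effect identification in heterogeneous environments from higher-order moments. UAI, 2025.
- P. Leyes Carreno, C. Meroni, A. Seigal. Linear causal disentanglement via higher-order cumulants. arXiv:2407.04605, 2024.
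- B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.*, 1973.
- J. H. Mason. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.*, 1972.
- J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Stat. Soc. B*, 2016.
- D. Rothenhäusler, P. Bühlmann, N. Meinshausen. Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. *Ann. Statist.*, 2019.
- S. Salehkaleybar, A. Ghassami, N. Kiyavash, K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 2020.
- F. Schur, L. Kühne, J. von Kügelgen, J. Peters. Outstrumental variable regression. arXiv:2611.00266, 2026.
- D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, N. Kiyavash. Causal effect identification in LiNGAM models with latent confounders. ICML, 2024.

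## A Proofs

### A.1 The space of mixing matrices

We work with tuples indexed by environments, and multiply them environment by environment. A tuple $x=(x^0,\dots,x^m)$ of vectors in $\mathbb C^V$ has *coordinates*
$$x_{(v,0)}=x^0_v,\qquad x_{(v,e)}=x^e_v-x^0_v\quad(e\ge1).$$
Let $\langle X\rangle$ be the space of tuples whose coordinates vanish outside $X\subseteq\Omega$. Then $A\langle X\rangle=\operatorname{span}\{\hat a_z:z\in X\}$.

Put $S_j=N^0_{(j,0)}$ and $R^e_j=N^e_{(j,0)}\subseteq S_j$. Let $\mathcal P$ be the space of tuples $M$ of $V\times V$ matrices whose $j$-th column $M_j$ lies in $\langle N_{(j,0)}\rangle$ for every $j$. Its free parameters are $M^0_{vj}$ for $v\in S_j$, and $M^e_{vj}$ for $v\in R^e_j$.

Let $E$ consist of the rows $O$ of the identity matrix. For invertible tuples, set $\varphi(M)=EM^{-1}$. Let $\mathcal A$ be the Zariski closure of $\varphi(\mathcal P)$. It is an irreducible variety defined over $\mathbb Q$.

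A *scaling* is a tuple $\Lambda$ of invertible diagonal matrices with $\Lambda^e_{vv}=\Lambda^0_{vv}$ unless $(v,0)\to(v,e)$ is a vertical edge. When that edge is present, (a) makes every entry allowed in row $v$ of $M^e$ free. So $\Lambda\mathcal P=\mathcal P$ and $\mathcal A\Lambda=\mathcal A$. By acyclicity, the invertible elements of $\mathcal P$ are exactly the tuples $\Lambda(I-B)$, where $B$ is a complex coefficient tuple for $\mathcal D$. Since real coefficients are Zariski dense, we obtain:

**(G)** A proper closed subset of $\mathcal A$ that is invariant under scalings does not contain the mixing matrices of a generic model.

Call $M\in\mathcal P$ *universal* if its free parameters are algebraically independent over $\mathbb Q$. Then $\varphi(M)$ is a generic point of $\mathcal A$ over $\mathbb Q$.

### A.2 Proof of Theorem 2

Rescaling a column by the same factor in every environment changes no rank. So Theorem 2 follows from the next lemma.

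**Lemma 1.** *If $M$ is universal and $A=\varphi(M)$, then $\dim A\langle X\rangle=r(X)$ for all $X$. If $X=\operatorname{cl}X$, then*
$$|X|-r(X)=\#\{z\text{ latent}:N_z\subseteq X\}.\tag{3}$$

*Proof.* Work over the field generated by the free parameters. The kernel of $A$ consists of the tuples $Mh$ with every $h^e$ supported on $L$. It has a basis $(k_z)$ indexed by the latent vertices of $\widehat G$. Here $k_{(l,0)}=M_l$, while for $e\ge1$ the tuple $k_{(l,e)}$ equals $M^e_l$ in position $e$ and is zero elsewhere. Note that $k_z\in\langle N_z\rangle$.

Let $\nu(X)=|X|-\dim A\langle X\rangle$, the dimension of $\ker A\cap\langle X\rangle$. By (1), we must show that $\nu=\delta$. On the span of $\{k_z:z\in J\}$, membership in $\langle X\rangle$ imposes at most $|N_J\setminus X|$ linear conditions. Hence $\nu\ge\delta$.

For the reverse inequality, add to $X$ every $z$ with $\hat a_z\in A\langle X\rangle$. Each addition increases $\nu$ by one and $\delta$ by at most one. We may thus assume that $X$ is a *flat*, meaning that it contains the index of every vector in its span.

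Let $x=Mh=\sum_z c_zk_z$ lie in $\ker A\cap\langle X\rangle$, so that $c_{(l,0)}=h^0_l$ and $c_{(l,e)}=h^e_l-h^0_l$. We claim that $c_z\ne0$ implies $N_z\subseteq X$.

For any derivative $\partial$ in the parameters, we have $\partial x\in\langle X\rangle$ and $AM\,\partial h=E\,\partial h=0$. Therefore
$$A(\partial M)h\in A\langle X\rangle.\tag{4}$$

**Step 1.** Fix $e\ge1$. Differentiating in $M^e_{vl}$, for $v\in R^e_l$, gives $h^e_l\hat a_{(v,e)}\in A\langle X\rangle$. So $h^e_l\ne0$ implies $R^e_l\subseteq X^e$. For $v\notin X^e$, it follows that
$$(M^0h^e)_v=(M^eh^e)_v=x^e_v=x^0_v=(M^0h^0)_v.$$
Thus $M^0(h^e-h^0)$ is supported on $X^e$.

**Step 2.** The set $X^e$ is a flat for the columns of $A^e$. It is also a flat for those of $A^0$, because $M^e$ and $M^0$ each have algebraically independent entries on the same support. Apply the argument for (4) to the single vector $M^0(h^e-h^0)$, differentiating in $M^0_{vl}$ for $v\in S_l$. This gives
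$$c_{(l,e)}\,a^0_v\in\operatorname{span}\{a^0_w:w\in X^e\}.$$
So $c_{(l,e)}\ne0$ implies $N_{(l,e)}=S_l\times\{e\}\subseteq X$.

**Step 3.** By Step 2, we can subtract all terms with $e\ge1$ from $x$ and stay in $\langle X\rangle$. Apply (4) to the remainder $\sum_lc_{(l,0)}M_l$, differentiating in the coordinate $z\in N_{(l,0)}$ of $M_l$. We get $c_{(l,0)}\hat a_z\in A\langle X\rangle$. This proves the claim.

It follows that $\nu(X)\le\#\{z\text{ latent}:N_z\subseteq X\}\le\delta(X)$. Hence $\nu=\delta$. The flats are therefore exactly the sets with $X=\operatorname{cl}X$, and (3) follows. ∎

For $m=0$, Assumption 1 gives $|N_J|\ge|J|+2$ for nonempty $J$, by considering a last vertex of $J$ in causal order. Thus $\delta(X)=0$ when $|X|\le2$. So the columns of a generic mixing matrix are nonzero and pairwise nonparallel.

### A.3 The closures are a complete invariant

**Lemma 2.** *The function $r$ determines the multiset $\{C_l\}_{l\in L}$.*

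*Proof.* For each closed $X$, equation (3) counts the latent $z$ with $\operatorname{cl}N_z\subseteq X$. Induction on $|X|$ then gives the number with $\operatorname{cl}N_z=X$. For $e\ge1$, Lemma 1 shows that $\operatorname{cl}N_{(l,e)}$ lies in layer $e$. So the sets $C_l$ are precisely those closures that meet layer $0$. ∎

Define $\overline{\mathcal P}\supseteq\mathcal P$ by replacing each $N_{(j,0)}$ with $C_j$.

**Lemma 3.** *The Zariski closure of $\varphi(\overline{\mathcal P})$ is $\mathcal A$.*

*Proof.* Choose a dense open $\mathcal U\subseteq\mathcal A$ that is contained in $\varphi(\mathcal P)$ and on which the ranks are those of Lemma 1. Put $\rho=\sum_jr(N_{(j,0)})=\sum_jr(C_j)$.

For invertible $M$, the equation $\varphi(M)=A$ is equivalent to $AM=E$, which is a separate linear system for each column. The fibers over $\mathcal U$ are therefore nonempty of codimension $\rho$, both in $\mathcal P$ and in $\overline{\mathcal P}$. The first fact gives $\dim\mathcal A=\rho$. The second then shows that the preimage of $\mathcal U$ is dense in $\overline{\mathcal P}$. ∎

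The data need not match columns across environments, so we must allow a different relabeling in each. For a tuple of permutations $\boldsymbol\pi=(\pi_0,\dots,\pi_m)$, let $A\boldsymbol\pi$ have $v$-th column $a^e_{\pi_ev}$ in environment $e$.

**Lemma 4.** *If $\mathcal A\boldsymbol\pi=\mathcal A'$, then $\pi_0$ satisfies the last two conditions of Definition 2.*

*Proof.* Relabel the rows of $\mathcal P$, and the corresponding subsets of $\Omega$, by $\pi_0^{-1}$. Lemmas 1–3 are unaffected, so we may assume that $\pi_0$ is the identity.

Take a universal $M'\in\mathcal P'$, and put $A'=\varphi(M')$ and $A=A'\boldsymbol\pi^{-1}$. Then $A$ is a generic point of $\mathcal A$. So its ranks are those of Lemma 1, and $A=\varphi(M)$ for some $M\in\mathcal P$.

**Step 1: tangent spaces.** The differential of $\varphi$ is $\dot M\mapsto-A\dot MM^{-1}$. At the universal point $M'$, it is onto the tangent space of $\mathcal A'$. Hence, for each $k\in V$, every tangent vector $\Phi'$ at $A'$ satisfies
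$$\Phi'M'_k\in U_k,\qquad\text{where }U_k=A'\langle N'_{(k,0)}\rangle.$$
Fix $k$. Define $x$ by $x^e_{\pi_ev}=M'^e_{vk}$, and put $h=M^{-1}x$. Since $\boldsymbol\pi$ maps tangent vectors of $\mathcal A$ to tangent vectors of $\mathcal A'$,
$$A\dot Mh\in U_k\qquad\text{for all }\dot M\in\mathcal P.\tag{5}$$
Also, $Eh^e=A^ex^e=A'^eM'^e_k$ is the $k$-th column of $E$, for every $e$.

**Step 2: one relabeling.** Fix $e\ge1$, and put $\tau=\pi_e$ and $Q=Q_k=(C'_k)^e$.

The matrices $A^e$, $A^0=A'^0$ and $A'^e$ have the same rank on each set of columns. Write $\operatorname{cl}_0$ for their common closure operator. Since $A'^e$ is $A^e$ relabeled by $\tau$, the permutation $\tau$ preserves these ranks. By Lemma 1,
$$\tau Q=\{w:\hat a_{(w,e)}\in U_k\}.$$
Both $Q$ and $\tau Q$ are closed under $\operatorname{cl}_0$, and $R'^e_k\subseteq Q\subseteq\operatorname{cl}_0S'_k$.

Vary the single parameter $M^e_{wl}$ in (5). This shows that $h^e_l\ne0$ implies $R^e_l\subseteq\tau Q$, for every $l\in V$. Hence $M^0h^e\equiv x^e$, where $\equiv$ denotes equality outside $\tau Q$.

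Let $\mu=M'^0_k=x^0$, and define $(\tau\mu)_{\tau v}=\mu_v$. Since $R'^e_k\subseteq Q$, we have $x^e\equiv\tau\mu$. The vector $M^0(h^0-h^e)$ lies in $\ker A^0=\ker A'^0$, because $E(h^0-h^e)=0$. Therefore
$$\mu-\tau\mu\equiv\sum_{l\in L}g_lM'^0_l.$$
This is a linear system over the field $\mathbb Q(M')$, so we may take the $g_l$ in that field.

For $l\ne k$ and $w\in S'_l$, differentiate in $M'^0_{wl}$ and apply $A^0$. This puts $g_la^0_w$ in the span of the columns indexed by $\tau Q$. So $g_l\neq0$ implies $S'_l\subseteq\tau Q$, and every term with $l\ne k$ vanishes outside $\tau Q$. Consequently, there is a scalar $c$, equal to $1$ if $k\in O$, such that
$$\mu_v=c\,\mu_{\tau v}\qquad\text{for all }v\notin Q.$$

Call $k$ *loose* if it is latent and $S'_k\subseteq Q_k$. Suppose that $k$ is latent but not loose. The vector $\mu$ is a linear relation among the columns of $A^0$ with support $S'_k$, and $Q$ is closed. So $S'_k\setminus Q$ contains two distinct vertices $v,w$. We have $\mu_v\mu_{\tau w}=\mu_w\mu_{\tau v}$, with all factors nonzero. Algebraic independence forces $\tau v=v$, and so $c=1$.

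Thus $c=1$ whenever $k$ is not loose. For such $k$, algebraic independence now gives:
$$\text{if }v\notin Q_k,\text{ then either }\tau v=v,\text{ or both }v\text{ and }\tau v\text{ lie outside }S'_k.\tag{6}$$

**Step 3: removing the relabeling.** If $k$ is not loose, (6) gives $\tau^{-1}S'_k\subseteq S'_k\cup Q_k\subseteq\operatorname{cl}_0S'_k$. So $\tau$ preserves $\operatorname{cl}_0S'_k$. If $k$ is loose, then $Q_k=\operatorname{cl}_0S'_k$.

By Lemma 2 with $m=0$, the permutation $\tau$ preserves the multiset $\{\operatorname{cl}_0S'_l\}_{l\in L}$. Hence there is a permutation $\sigma$ of the loose indices with $\tau Q_k=Q_{\sigma k}$. Extend $\sigma$ by the identity.

Take any invertible $\widetilde M\in\mathcal P'$, and replace $\widetilde M^e$ by the matrix with $(v,k)$-entry $\widetilde M^e_{\tau v,\sigma k}$. For $v\notin Q_k$, this entry equals $\widetilde M^0_{vk}$. Indeed, for loose $k$ both entries are zero, and for other $k$ this follows from (6). So the new tuple lies in $\overline{\mathcal P'}$.

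Since $\sigma$ moves only latent indices, the image of the new tuple is $\varphi(\widetilde M)$ with environment $e$ relabeled by $\tau$. By Lemma 3, this relabeling maps $\mathcal A'$ into itself. It has finite order, so it maps $\mathcal A'$ onto itself. This holds for every $e\ge1$. Hence $\mathcal A'\boldsymbol\pi=\mathcal A'$, and $\mathcal A=\mathcal A'$.

**Step 4: the closures.** Now $r=r'$ by Lemma 1, and Lemma 2 gives the condition on latent closures. Repeat Step 1 with all $\pi_e$ equal to the identity. For $k\in O$, we have $h^e_k=1$ for every $e$. Taking $\dot M$ supported on column $k$ in (5) gives $A\langle N_{(k,0)}\rangle\subseteq U_k$. Thus $C_k\subseteq C'_k$. Exchanging the two diagrams gives equality. ∎

### A.4 From moments to mixing matrices and back

Let $t(\mathcal D)$ be the sum of the types of all vertices in all environments.

**Lemma 5.** *Suppose that a generic model of $\mathcal D$ and some model of $\mathcal D'$ have the same observed cumulants of orders $q$ and $q+1$ in every environment. Then $t(\mathcal D)\le t(\mathcal D')$.*

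*Suppose further that either $\mathcal D'=\mathcal D$, or both diagrams satisfy (a) everywhere and $t(\mathcal D)=t(\mathcal D')$. Then $\mathcal A\boldsymbol\pi\subseteq\mathcal A'$ for some $\boldsymbol\pi$ such that $\pi_0$ preserves types and the effect in the second model is $\beta_{\pi_0(T)}$.*

*Proof.* Generic coefficients have two properties.

First, $a^e_u$ and $a^{e'}_v$ are nonparallel whenever $u\ne v$. This is an open condition, and it holds when all environments have the same generic coefficients.

Second, $a^e_v$ and $a^0_v$ are nonparallel if $F_e$ contains the coefficient of an edge $j\to k$ downstream of $v$. Indeed, changing that coefficient alone adds a nonzero multiple of $a^0_k$ to $a^0_v$, and $k\ne v$.

The cumulant tensor of order $s$ is $\sum_v\kappa_s(\epsilon^e_v)(a^e_v)^{\otimes s}$. The $s$-th tensor powers of at most $s+1$ pairwise nonparallel vectors are linearly independent, since a product of $s$ linear forms can vanish on all but any chosen one of the vectors. As $q=2p$, each of the $p$ true directions must occur among the $p$ columns of the second model. So there are permutations $\pi_e$ and nonzero scalars $\lambda^e_v$ with
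$$a'^e_v=\lambda^e_v\,a^e_{\pi_ev},\qquad(\lambda^e_v)^s\kappa_s(\epsilon'^e_v)=\kappa_s(\epsilon^e_{\pi_ev})\quad(s=q,q+1).$$
Matched noises have the same shape, and their cumulants determine $\lambda^e_v$. Since $a'^0_T(T)=1$, the second effect is $\beta_{\pi_0(T)}$.

Fix $e\ge1$ and a vertex $v$ of $\mathcal D'$.

- If $v$ has type 0, then $\epsilon^0_{\pi_0v}$ and $\epsilon^e_{\pi_ev}$ have the same shape. By Assumption 3, $\pi_ev=\pi_0v$, this vertex has type 0, and $\lambda^e_v=\lambda^0_v$.
- If $v$ has type 1, then $a'^e_v=a'^0_v$. By the two properties above, $\pi_ev=\pi_0v$, and no coefficient downstream of this vertex is in $F_e$. So it has type at most 1, and $\lambda^e_v=\lambda^0_v$.

Thus $\pi_0$ never increases a type, which proves the inequality. Under the further hypothesis, $\pi_0$ preserves types, and both $\pi_0$ and $\pi_e$ map $D'_e$ onto $D_e$.

Suppose that environment $e$ fails (a). Then $\mathcal D'=\mathcal D$ and $D_e\subseteq O$. For $v\in D_e$, the equations $a'^0_v(v)=a'^e_v(v)=1$ show that each of $\pi_0v$ and $\pi_ev$ is $v$ or an ancestor of $v$. By acyclicity, both permutations fix $D_e$ pointwise, and $\lambda^e_v=\lambda^0_v=1$ there.

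In all cases, $\pi_0$ preserves vertical edges. Wherever there is no vertical edge, $\pi_ev=\pi_0v$ and $\lambda^e_v=\lambda^0_v$. Hence $A'$ is a scaling of $A\boldsymbol\pi$, and $A\boldsymbol\pi\in\mathcal A'$. For the same reason, the closed set $\{\widetilde A\in\mathcal A:\widetilde A\boldsymbol\pi\in\mathcal A'\}$ is invariant under scalings. There are finitely many choices of $\mathcal D'$ and $\boldsymbol\pi$, so (G) shows that this set is all of $\mathcal A$. ∎

**Lemma 6.** *If $\pi$ is an isomorphism from $\mathcal D'$ to $\mathcal D$, then every generic model of $\mathcal D$ has the same observed distributions as a model of $\mathcal D'$ with effect $\beta_{\pi(T)}$.*

*Proof.* Use $\pi$ in every environment. The space $\overline{\mathcal P'}$ is obtained from $\overline{\mathcal P}$ by relabeling rows with $\pi$ and permuting latent columns. So $\mathcal A\pi=\mathcal A'$ by Lemma 3. Since $C_j$ and the types are preserved, we now only need a real preimage of $A\pi$.

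The set $\varphi(\mathcal P')$ is constructible and dense in $\mathcal A'$, and it is invariant under the scalings of $\mathcal D'$. We use this lemma only when $\mathcal D'=\mathcal D$ or when both diagrams satisfy (a) everywhere, and we claim it only in these two cases. In both, $\pi$ preserves vertical edges, so the scalings of the two diagrams correspond. By (G), $A\pi\in\varphi(\mathcal P')$ for a generic model.

Thus the real linear system $(A\pi)M'=E$ has an invertible solution in $\mathcal P'$. Its real solutions are Zariski dense in its solution space, so it has a real invertible solution. Write this solution as $M'=\Lambda(I-B')$, and set
$$\epsilon'^e_v=\epsilon^e_{\pi v}/\Lambda^e_{vv}.$$
If $v$ has type 0 in environment $e$, then so does $\pi v$, and $\Lambda^e_{vv}=\Lambda^0_{vv}$. Hence these parameters form a model of $\mathcal D'$. Its observed vector is
$$E(I-B'^e)^{-1}\epsilon'^e=(A^e\pi)\Lambda^e\epsilon'^e=A^e\epsilon^e.$$
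Its column for $T$ is proportional to $a^0_{\pi(T)}$, which gives the stated effect. ∎

### A.5 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Isomorphic diagrams are indistinguishable by Lemma 6, applied to $\pi$ and $\pi^{-1}$.

Conversely, suppose that the diagrams are indistinguishable. Lemma 5, applied in both directions, gives $t(\mathcal D)=t(\mathcal D')$. It then gives inclusions $\mathcal A\boldsymbol\pi\subseteq\mathcal A'$ and $\mathcal A'\boldsymbol\pi'\subseteq\mathcal A$, with $\pi_0$ preserving types. The two irreducible varieties have the same dimension, so $\mathcal A\boldsymbol\pi=\mathcal A'$. By Lemma 4, $\pi_0$ is an isomorphism. ∎

*Proof of Theorem 1.* By Lemma 6, every symmetry $\pi$ gives a model with the same observed distributions and with effect $\beta_{\pi(T)}$.

Conversely, take any model of $\mathcal D$ that matches the cumulants of orders $q$ and $q+1$. By Lemma 5, its effect is $\beta_{\pi_0(T)}$, where $\pi_0$ preserves types and $\mathcal A\boldsymbol\pi\subseteq\mathcal A$. This inclusion is an equality, by dimension and irreducibility. By Lemma 4, $\pi_0$ is a symmetry.

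Finally, $a^0_v(Y)-\beta\,a^0_v(T)$ is the sum, over directed paths from $v$ to $Y$ that avoid $T$, of the products of their coefficients. This polynomial is nonzero exactly when such a path exists. So $\beta_v\ne\beta$ for generic coefficients exactly in that case. ∎
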